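# Sampling and Delay Margins of Projected Saddle Flows with Unilateral Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unilateral augmentation term $\frac\rho2\|\max\{0,g(x)\}\|^2$ is a known remedy for the oscillations of projected saddle flows. We study how much sampling and delay it tolerates. For every $\rho>0$ and every step size $h$, we construct a nondegenerate linear program, with at most $3\rho/h+2$ constraints and arbitrarily small coefficients, on which the projected Euler iteration fails to converge. This order is sharp for small steps. On smooth convex problems with $m$ constraints and an error bound, $\rho\ge(2m+2)h$ gives convergence from bounded sets, provided that $\rho$ is bounded and $h$ is below a problem-dependent limit. If each constraint is measured with its own time-varying delay, two constraints already rule out a uniform margin. In our example, the tolerable delay is inversely proportional to the condition number, up to a logarithm.

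## 1. Introduction

The saddle flows of Arrow et al. (1958) can oscillate forever when the cost is not strictly convex. Hauswirth et al. (2020) described these oscillations and showed that they disappear once constraint violations are penalized. Their Theorem 3 gives convergence for every augmentation parameter $\rho>0$, under Slater's condition and strict complementarity, and without primal projection.

That result is motivated by feedback optimization, where measurements are sampled and arrive late. Both effects feed energy into an oscillation. For the classical augmented Lagrangian (Rockafellar, 1973), the local balance is simple: a mode of frequency $\sigma$ gains energy at a rate proportional to $h\sigma^2$ and loses it at a rate proportional to $\rho\sigma^2$. A sinusoid violates its constraint half of the time, so one might expect unilateral augmentation to cost a factor of two.

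We show that the cost is unbounded. Our contributions are the following.

* For linear programs with an invertible constraint matrix $A$ and unit multipliers, we find the exact threshold for $\rho/h$ in the limit $h\to0$ (Theorem 1).
* This threshold can be at least $m/3$. Hence no pair $(\rho,h)$ works for all linear programs, however small their coefficients (Theorem 2). Conversely, the ratio $2m+2$ suffices for small steps on smooth convex problems with an error bound, also with primal projection (Theorem 3).
* For every $\rho$ and every delay bound, smooth time-varying delays destabilize some linear program with two variables and two constraints (Theorem 4 and Corollary 1). When $\rho\|A\|$ is a small fixed constant, the dependence on the condition number is sharp up to a logarithm (Proposition 3).

Both constructions hide an oscillation on the feasible side of the constraints. We use classical averaging (Sanders et al., 2007), Fejér's kernel, and the Morse–Sard argument of Bolte et al. (2006). The destabilizing second-order term of the Euler step is well known (see Lu, 2022). Energy loss at the boundary is used to control projections in Nan et al. (2025).

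Earlier work addresses different questions. Holding and Lestas (2021) and You et al. (2024) prove convergence of modified saddle flows without strict convexity, in continuous time and without delay. Qu and Li (2019) and Meng and Li (2020) treat discrete time, but with the classical augmentation and under curvature assumptions. Liu et al. (2026) study the equilibrium bias caused by noisy constraint samples, whereas our measurements are exact. We know of no earlier lower bound on the amount of unilateral augmentation that grows with the size or the conditioning of the problem.

Sections 2 and 3 collect the tools and the models. Sections 4 and 5 treat sampling, and Section 6 treats delays. Section 7 gives an example and Section 8 lists open problems. Three auxiliary proofs are in the appendix.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $v_\pm:=\max\{0,\pm v\}$ componentwise. The columns of $\nabla g$ are the gradients of the $g_j$. The condition number of $A$ is $\kappa(A):=\|A\|\|A^{-1}\|$.

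### 2.2 Projected Dynamical Systems

For a closed convex set $\mathcal C$, let $P_{\mathcal C}$ be the projection onto it, $N_z\mathcal C$ the normal cone at $z$, and $[v]^z_{\mathcal C}$ the projection of $v$ onto the tangent cone. By Moreau's theorem, $v-[v]^z_{\mathcal C}$ lies in $N_z\mathcal C$ and is orthogonal to $[v]^z_{\mathcal C}$. Moreover, $\|[v]_{\mathcal C}^z\|=\operatorname{dist}(v,N_z\mathcal C)$, which is lower semicontinuous in $(z,v)$.

If $\mathcal C$ is compact and $\nabla E$ is Lipschitz, then $\dot\xi=[-\nabla E(\xi)]^\xi_{\mathcal C}$ has unique complete solutions (Cornet, 1983). Along them, $E$ has derivative $-\|\dot\xi\|^2$ almost everywhere.

### 2.3 Time Averages

Let $J$ be skew-symmetric. The closure $\mathcal G$ of $\{e^{tJ}\}$ is a torus, parametrized by trigonometric polynomials on a cube. For continuous $\psi$, the average of $\psi(e^{tJ})$ over $[t_0,t_0+T]$ tends to the Haar integral of $\psi$ as $T\to\infty$ (Kronecker–Weyl). The convergence is uniform in $t_0$ and over bounded equicontinuous families. We denote the limit by $\mathbb M[\psi(e^{tJ})]$.

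We also need two facts from o-minimal geometry.

1. If $\psi(\xi,\theta)$ is globally subanalytic and integrable in $\theta$, then $\xi\mapsto\int\psi(\xi,\theta)\,d\theta$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (Comte et al., 2000).
2. A definable set has finitely many connected components. Any two points of a component are joined within it by a continuous path that is $C^1$ except at finitely many points (van den Dries and Miller, 1996).

## 3. Problem Formulation

Consider the problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad x\in\mathcal X. \tag{1}$$

**Assumption 1.** The functions $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are convex with locally Lipschitz gradients, and $\mathcal X$ is closed and convex. The set $\mathcal Z^\star$ of KKT pairs, called *solutions*, is non-empty.

For $z=(x,\mu)\in\mathcal Z:=\mathcal X\times\mathbb R^m_{\ge0}$, define
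$$L(z):=f(x)+\mu^Tg(x)+\tfrac\rho2\|g(x)_+\|^2,\qquad F:=(-\nabla_xL,\nabla_\mu L).$$
The projected saddle flow is $\dot z=[F(z)]^z_{\mathcal Z}$. Its sampled version is
$$z_{k+1}=P_{\mathcal Z}\big(z_k+hF(z_k)\big). \tag{2}$$
Since $L$ is convex-concave, $-F$ is monotone. Monotonicity for $\rho=0$, together with $\langle\nabla g_j(x),x-x^\star\rangle\ge g_j(x)$, gives
$$\langle F(z),z-z^\star\rangle\le-\rho\|g(x)_+\|^2\qquad(z\in\mathcal Z,\ z^\star\in\mathcal Z^\star). \tag{3}$$

**Remark 1.** Iteration (2) updates both variables simultaneously. We make no claim about undelayed alternating updates. An alternating scheme whose dual step receives $g$ one sample late becomes (2) after an index shift.

Our lower bounds use the linear programs
$$\mathrm{LP}(A):\qquad\text{minimize }-\mathbf 1^TAx\quad\text{subject to}\quad Ax\le0,$$
with $A\in\mathbb R^{m\times m}$ invertible and $\mathcal X=\mathbb R^m$. The unique solution is $z^\star=(0,\mathbf 1)$. Slater's condition, linear independence of the constraints and strict complementarity all hold, so the ideal flow converges for every $\rho>0$. We write
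$$\nu:=\mu-\mathbf 1,\qquad y:=(x,\nu),\qquad u:=Ax,\qquad J:=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix}.$$
Then $F=Jy-\rho(A^Tu_+,0)$.

With continuous measurement delays $\tau_j(t)\in[0,h]$, the flow for $\mathrm{LP}(A)$ becomes
$$\dot x=-A^T(\nu+\rho\hat u_+),\qquad\dot\mu=[\hat u]^\mu_{\mathbb R^m_{\ge0}},\qquad\hat u_j(t):=u_j(t-\tau_j(t)), \tag{4}$$
where $x(t):=x(0)$ for $t<0$. We use (4) only in the region $\|y\|<1$. There the projection is inactive, and (4) is a positively homogeneous Lipschitz delay equation.

**Remark 2.** For $\lambda>0$, the data $(\lambda A,\rho,h)$ and $(A,\lambda\rho,\lambda h)$ give the same iteration (2), and the same system (4) up to a change of time unit.

Our benchmark is the classical augmented Lagrangian $f+\frac1{2\rho}(\|(\mu+\rho g)_+\|^2-\|\mu\|^2)$. Near $z^\star$ it gives (2) and (4) with $u_+,\hat u_+$ replaced by $u,\hat u$. The following elementary statement is proved in Appendix A.

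**Proposition 1.** With the classical augmentation, the solution of $\mathrm{LP}(A)$ is locally asymptotically stable

(i) under sampling, for every $m$, if $h<\rho$ and $h\rho\|A\|^2\le2$;

(ii) under all delays in $[0,h]$, if $m=2$, $h\le\rho/10$ and $\rho\|A\|\le1$.

## 4. Limit Behavior of Sampled Saddle Flows

In this section we fix $\mathrm{LP}(A)$ and the ratio $\gamma:=\rho/h$. The state $y$ lies in $\mathcal C:=\{\nu\ge-\mathbf 1\}$.

Write the undamped orbit through $\xi$ as $e^{tJ}\xi=(x_\xi(t),\nu_\xi(t))$, and put $u_\xi:=Ax_\xi$. Since $J$ is invertible, this orbit has mean zero. The bounded function $\langle\nu_\xi,u_\xi\rangle$ has derivative $\|u_\xi\|^2-\|A^T\nu_\xi\|^2$, and the two squares add up to $\|J\xi\|^2$. Hence $\mathbb M\|u_\xi\|^2=\frac12\|J\xi\|^2$. Define
$$\Gamma(A):=\max_{\xi\ne0}\frac{\mathbb M\|u_\xi\|^2}{\mathbb M\|(u_\xi)_+\|^2}.$$
The denominator is positive, because $u_\xi$ has mean zero and positive mean square.

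The undamped orbits that respect the dual constraints form the closed convex set
$$\Omega:=\{\xi: e^{tJ}\xi\in\mathcal C\text{ for all }t\}.$$
It contains the unit ball. It is bounded, since $\xi\mapsto\mathbb M\|\nu_\xi\|_1$ is a norm and is at most $2m$ on $\Omega$.

Let $\Phi(y):=\frac\gamma2\|(Ax)_+\|^2-\frac14\|Jy\|^2$. Taylor expansion shows that the step (2), before projection, is
$$\tilde y_{k+1}=e^{hJ}\big(y_k-h^2\nabla\Phi(y_k)+O(h^3\|y_k\|)\big). \tag{5}$$
We therefore consider the averaged system
$$\dot\xi=[-\nabla E(\xi)]^\xi_\Omega,\qquad E(\xi):=\mathbb M\,\Phi(e^{tJ}\xi)=\tfrac\gamma2\mathbb M\|(u_\xi)_+\|^2-\tfrac12\mathbb M\|u_\xi\|^2. \tag{6}$$
The function $E$ is positively homogeneous of degree two and has a Lipschitz gradient. Both $E$ and $\Omega$ are invariant under $e^{tJ}$. The next lemma is proved in Appendix B.

**Lemma 1.** For $R,S>0$ there is a constant $C$ with the following property. Given $\varepsilon>0$, for all sufficiently small $h$, all $y_0\in\mathcal C$ with $\|y_0\|\le R$, and all solutions $\xi$ of (6):

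(i) $\|e^{-khJ}y_k-\xi(kh^2)\|\le C\|y_0-\xi(0)\|+\varepsilon$ whenever $kh^2\le S$;

(ii) $\operatorname{dist}(y_k,\Omega)\le\varepsilon$ for some $k$ with $S/2\le kh^2\le S$.

To pass to an infinite horizon, we need levels of $E$ that small errors cannot cross.

**Lemma 2.** The function $E$ takes finitely many values on the equilibria of (6).

*Proof.* By Section 2.3, $E$ and $\Omega$ are definable. So is the set of equilibria
$$\{\xi\in\Omega:\langle\nabla E(\xi),\xi'-\xi\rangle\ge0\text{ for all }\xi'\in\Omega\}.$$
At a smooth point of a path in this set, both the velocity and its negative are tangent to $\Omega$. The velocity is therefore orthogonal to $\nabla E$. Hence $E$ is constant on each of the finitely many components. ∎

**Theorem 1.** Consider (2) for $\mathrm{LP}(A)$ with $\rho=\gamma h$.

(i) If $\gamma<\Gamma(A)$, there are $c>0$ and a non-empty open set of initial conditions such that, for all sufficiently small $h$, we have $\|z_k-z^\star\|\ge c$ for all $k$.

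(ii) If $\gamma>\Gamma(A)$ and $R>0$, then for all sufficiently small $h$ every trajectory with $\|z_0-z^\star\|\le R$ converges to $z^\star$.

*Proof.* (i) Here $\min_\Omega E<0$. By Lemma 2, there are levels $\min_\Omega E<E_1<E_2<0$ such that no equilibrium has its value in $[E_1,E_2]$. Let $\Omega_j:=\Omega\cap\{E\le E_j\}$. By lower semicontinuity, the speed in (6) is bounded away from zero between the two levels. So there is $S$ such that solutions starting in $\Omega_2$ stay there and lie in $\Omega_1$ from time $S/2$ on.

Let $U:=\{y\in\mathcal C:\operatorname{dist}(y,\Omega_2)<\delta\}$ with $\delta\le1$, and take $y_0\in U$. Apply Lemma 1 with $\varepsilon=\delta/2$ and with $\xi(0)$ a nearest point of $\Omega_2$. Up to the index $k$ in part (ii) of the lemma, the iterates stay within $(C+1)\delta$ of $\Omega_2$. Furthermore, $y_k$ is within $\delta/2$ of a point of $\Omega$ that is within $(C+1)\delta$ of $\Omega_1$.

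Fix $\delta$ so small that every such point belongs to $\Omega_2$, and that $(C+1)\delta<\operatorname{dist}(0,\Omega_2)$. Then $y_k\in U$, and the argument repeats indefinitely.

(ii) Here $E(\xi)\ge c\|\xi\|^2$ for some $c>0$. Since $0\in\Omega$, solutions of (6) satisfy $\langle\xi,\dot\xi\rangle\le-2E(\xi)$ and decay exponentially. Choose $S$ such that they shrink by a factor of four by time $S/2$.

By (5), there is $r>0$, independent of small $h$, such that iterates starting in $\|y\|\le r$ stay in the unit ball for $K:=\lfloor S/h^2\rfloor$ steps. The iteration is positively homogeneous there. Lemma 1 with $\xi(0)=y_0$ and $\varepsilon=r/4$ gives $\|y_K\|\le\|y_0\|/2$ for $\|y_0\|=r$, and hence for $\|y_0\|\le r$.

It remains to reach this ball. Lemma 1(ii) brings the iterates as close to $\Omega$ as we wish. Lemma 1(i), restarted there with a sufficiently long horizon, then brings them into $\|y\|\le r$. ∎

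**Remark 3.** If the distinct singular values of $A$ are rationally independent, then $-I\in\mathcal G$ and $\Gamma(A)=2$. Larger thresholds are thus caused by resonance. For fixed $h$, however, the failure in (i) persists for all matrices near $A$, because each return to $U$ takes boundedly many steps and has slack $\delta/2$.

## 5. The Worst-Case Sampling Margin

To make $\Gamma(A)$ large, we use a traveling wave. Each multiplier rises slowly under a small violation, and then drops quickly while its constraint is strictly satisfied.

**Proposition 2.** For every odd $m$ there is an invertible $A\in\mathbb R^{m\times m}$ with $\Gamma(A)\ge m/3$.

*Proof.* Remark 3 covers $m=1$. Let $m=2N+1\ge3$ and $\theta_j:=2\pi j/m$. Let $A$ be the real symmetric circulant matrix with eigenvalue $\max\{1,|k|\}$ on the vector $(e^{\mathrm ik\theta_j})_j$, for $|k|\le N$. Fejér's kernel
$$\Psi(t):=\sum_{|k|\le N}\Big(1-\frac{|k|}{N+1}\Big)e^{\mathrm ikt}$$
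has mean one and satisfies $0\le\Psi\le N+1$.

Put $u_j(t):=1-\Psi(t-\theta_j)$. Then $\ddot u=-A^2u$, so $u$ belongs to the undamped orbit $(x,\nu)=(A^{-1}u,-A^{-2}\dot u)$. Parseval's identity gives
$$\mathbb M\,u_j^2=\frac{N(2N+1)}{3(N+1)}.$$
On the other hand, $(u_j)_+^2\le(u_j)_+\le1-\Psi(t-\theta_j)/(N+1)$, whose mean is $N/(N+1)$. The ratio is at least $(2N+1)/3$. ∎

**Theorem 2.** Let $\rho,h,\delta>0$, and let $m>3\rho/h$ be odd. There is an invertible $A\in\mathbb R^{m\times m}$ with $\|A\|\le\delta$ such that, from a non-empty open set of initial conditions, the iterates (2) for $\mathrm{LP}(A)$ stay bounded away from the solution.

*Proof.* Take $A_0$ from Proposition 2. Theorem 1(i) applies to $(A_0,\lambda\rho,\lambda h)$ for all small $\lambda$. By Remark 2, we can take $A=\lambda A_0$. ∎

The primal iterates cannot converge to the optimizer either, since $x_k\to0$ would force $A^T\nu_k\to0$.

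We now show that, for small steps, the order $m$ is the worst possible in a much larger class of problems.

**Assumption 2** (Error bound). Let $F_0$ be $F$ with $\rho=0$. On each bounded subset of $\mathcal Z$ there is $C$ such that $\operatorname{dist}(z,\mathcal Z^\star)\le C\operatorname{dist}(F_0(z),N_z\mathcal Z)$.

This holds for all solvable linear and convex quadratic programs with affine $g$ and polyhedral $\mathcal X$ (Robinson, 1981).

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $z^\star\in\mathcal Z^\star$ and $R,\bar\rho>0$. There is $h_0>0$ such that, if
$$h\le h_0\qquad\text{and}\qquad(2m+2)h\le\rho\le\bar\rho,$$
every trajectory of (2) with $\|z_0-z^\star\|\le R$ converges linearly to a solution.

*Proof.* We work in the ball of radius $R+2$ around $z^\star$, where $F$ is $\ell$-Lipschitz uniformly in $\rho\le\bar\rho$. Step 3 shows that the iterates stay there. Constants $C$ do not depend on $h$, on $\rho$, or on the window length $T$ introduced below.

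*Step 1: one-step estimates.* Let
$$v_k=(w_k,d_k):=(z_{k+1}-z_k)/h,\qquad b_k:=\|v_k\|,\qquad\eta_{k+1}:=F(z_k)-v_k\in N_{z_{k+1}}\mathcal Z.$$
Then $(d_k)_+=g(x_k)_+$. The inequalities $\langle\eta_k,v_k\rangle\le0\le\langle\eta_{k+1},v_k\rangle$ hold in the primal and dual blocks separately. Monotonicity and Lipschitz continuity give, for $k\ge1$,
$$b_k^2\le(1+h^2\ell^2)b_{k-1}^2,\qquad\|F(z_k)-\eta_k-v_{k-1}\|\le h\ell b_{k-1}. \tag{7}$$
In particular, $\langle F(z_k),v_k\rangle\le(1+h\ell)b_{k-1}b_k$. For every $\hat z\in\mathcal Z^\star$, the projection inequality and (3) yield
$$\begin{aligned}\|z_{k+1}-\hat z\|^2-\|z_k-\hat z\|^2&\le2h\langle F(z_k),z_{k+1}-\hat z\rangle-h^2b_k^2\\&\le-2h\rho\|(d_k)_+\|^2+h^2(1+h\ell)^2b_{k-1}^2.\end{aligned} \tag{8}$$
Expanding $L$ and treating the two blocks separately gives
$$L(z_{k+1})-L(z_k)\le h\big(\tfrac12\|d_{k-1}\|^2+\tfrac12\|d_k\|^2-\|w_k\|^2\big)+Ch^2b_{k-1}^2. \tag{9}$$

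Put $r(z):=\operatorname{dist}(F(z),N_z\mathcal Z)$ and $D(z):=\operatorname{dist}(z,\mathcal Z^\star)$. Since $\|g(x)_+\|\le r(z)$, Assumption 2 implies $D\le Cr$. For the solution $\hat z$ nearest to $z$, convexity and the saddle inequalities give
$$\langle g(x),\mu-\hat\mu\rangle\le L(z)-f(x^\star)\le\langle\nabla_xL(z),x-\hat x\rangle.$$
Hence $|L(z)-f(x^\star)|\le r(z)D(z)$. With (7), we obtain
$$D(z_k)\le Cb_{k-1},\qquad|L(z_k)-f(x^\star)|\le Cb_{k-1}^2. \tag{10}$$

*Step 2: constant speed forces violation.* Let $K:=\lceil T_0/h\rceil$ and $T:=Kh$. We write $o(1)$ for terms that vanish as $h\to0$ with $T_0$ fixed. If $b_0=0$, we are at a solution. Otherwise, let $B,X,Y$ be the averages over $1\le k\le K$ of $b_k^2$, $\|(d_k)_-\|^2$ and $\|(d_k)_+\|^2$, each divided by $b_0^2$.

By (7), $b_k\le(1+o(1))b_0$ in this window. Summing (9) and using (10) gives
$$B\le2(X+Y)+C/T+o(1).$$
By (8) and (10),
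$$h\sum_{k=1}^K\big(\|(d_k)_-\|_1-\|(d_k)_+\|_1\big)=\mathbf 1^T(\mu_1-\mu_{K+1})\le Cb_0.$$
Since $\|(d_k)_-\|^2\le b_k\|(d_k)_-\|_1$, the Cauchy–Schwarz inequality gives $X\le\sqrt{mY}+C/T+o(1)$. Thus
$$B\le2Y+2\sqrt{mY}+C/T+o(1). \tag{11}$$

At $Y=1/(4m+4)$, the first two terms on the right add up to $\frac1{2(m+1)}+\sqrt{1-\frac1{m+1}}<1$. We can therefore fix a small $\theta>0$ and a large $T_0$ such that, for small $h$,
$$B\ge1-2\theta\quad\Longrightarrow\quad(4m+4)Y\ge1+2\theta.$$

*Step 3: a Lyapunov function.* If $b_K^2\ge(1-\theta)b_0^2$, then (7) implies $B\ge1-2\theta$. By (8), the squared distance to $\hat z$ then falls by at least $\theta hTb_0^2$ over the window, while $b_K^2\le(1+o(1))b_0^2$. If instead $b_K^2<(1-\theta)b_0^2$, that squared distance rises by at most $2hTb_0^2$. In both cases,
$$V_k(\hat z):=\|z_{k+1}-\hat z\|^2+\frac{3hT}\theta b_k^2\qquad\text{satisfies}\qquad V_K(\hat z)\le V_0(\hat z)-\frac\theta2hTb_0^2.$$
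The same holds in every later window.

Take $\hat z=z^\star$ and use (8) inside each window. Since $b_k\le\|F(z_k)\|\le C$, induction shows that the iterates stay within $R+1$ of $z^\star$ for small $h$. Finally, $\min_{\hat z}V_k(\hat z)\le Cb_k^2$ by (10), so this minimum decays geometrically from window to window. Hence $b_k$ and $D(z_k)$ decay geometrically, which proves the claim. ∎

## 6. Limit Behavior under Time-Varying Delays

Delays that differ between constraints can couple a fast and a slow mode. For $0<\omega\le\frac12$, let
$$A_\omega:=\frac1{\sqrt2}\begin{bmatrix}\omega&1\\\omega&-1\end{bmatrix},\qquad p:=x_1+\mathrm i\frac{\nu_1+\nu_2}{\sqrt2},\qquad q:=x_2+\mathrm i\frac{\nu_1-\nu_2}{\sqrt2}.$$
Then $\|A_\omega\|=1$, $\kappa(A_\omega)=1/\omega$, and $\sqrt2\,u_{1,2}=\omega\operatorname{Re}p\pm\operatorname{Re}q$.

While the slow variable $p$ is near $p^\circ:=e^{3\pi\mathrm i/4}$, a small fast oscillation violates no constraint and is not damped. We choose delays that amplify this oscillation and use it to push $p$ outward.

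**Lemma 3.** Let $\omega\le h$, with $h$ below a sufficiently small absolute constant. Suppose that $|p(0)-p^\circ|\le1/20$ and $|q(0)|\le\omega/4$. Write $q(0)=|q(0)|e^{\mathrm i\varphi}$, $Q:=|q(0)|+\omega^2$ and $\alpha:=\pi h/4$. On $[0,2\pi]$, apply the delays
$$\tau_{1,2}(t)=\tfrac h4(1-\cos t)\big(1\pm\sin(t+\varphi)\big). \tag{12}$$
Then $p(t)=p(0)+O(\omega)$ and $|q(t)|\le\omega/3$ on this interval, and
$$\tfrac12\alpha Q\le|q(2\pi)|-|q(0)|\le2\alpha Q,\qquad|p(2\pi)|-|p(0)|\ge\tfrac12\alpha Q.$$
The implied constant is absolute.

*Proof.* We have $0\le\tau_j\le h$, $|\dot\tau_j|\le h$ and $\tau_j(0)=0$. Hence $t-\tau_j(t)\ge0$, and no earlier history enters. Define
$$I_\pm\phi(t):=\tfrac12\int_{t-\tau_1}^t\operatorname{Im}\phi\ \pm\ \tfrac12\int_{t-\tau_2}^t\operatorname{Im}\phi.$$
As long as $u<0$, we have $\sqrt2\,\dot u_{1,2}=-(\omega^2\operatorname{Im}p\pm\operatorname{Im}q)$, and (4) reads
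$$\dot p=\mathrm i\omega p+\mathrm i(\omega^2I_+p+I_-q),\qquad\dot q=\mathrm iq+\mathrm i(I_+q+\omega^2I_-p). \tag{13}$$
While $|p|\le2$ and $|q|\le2Q$, both forcing terms are $O(hQ)$. Since $Q\le\omega$, a continuation argument shows that the solution of (13) satisfies
$$p(t)=p(0)+O(\omega),\qquad q(t)=q(0)e^{\mathrm it}+O(hQ)$$
on $[0,2\pi]$. In particular, $\operatorname{Re}p\le-0.6$ and $|q|\le\omega/3$. Thus $u<0$, and (13) is valid throughout.

With $\tau_\pm:=(\tau_1\pm\tau_2)/2$, it follows that
$$I_\pm q=\tau_\pm|q(0)|\sin(t+\varphi)+O(h^2Q),\qquad I_\pm p=\tau_\pm\operatorname{Im}p(0)+O(h^2).$$
Insert these into the variation-of-constants formula, and use
$$\int_0^{2\pi}\mathrm ie^{-\mathrm it}(1-\cos t)\sin(t+\varphi)\,dt=\pi e^{\mathrm i\varphi},\qquad\int_0^{2\pi}(1-\cos t)\sin^2(t+\varphi)\,dt=\pi.$$
The result is
$$\begin{aligned}q(2\pi)&=q(0)+\alpha e^{\mathrm i\varphi}\big(|q(0)|+\omega^2\operatorname{Im}p(0)\big)+O(h^2Q),\\e^{-2\pi\mathrm i\omega}p(2\pi)&=p(0)+\mathrm i\alpha\big(|q(0)|+2\omega^2\operatorname{Im}p(0)\big)+O(h^2Q).\end{aligned}$$
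The claim follows from $0.65\le\operatorname{Im}p(0)\le0.76$ and $|p(0)|\le1.05$. ∎

**Theorem 4.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose that
$$C_0\,\omega\log(1/\omega)\le h\le\rho\le c_0.$$
Then every neighborhood of the solution of $\mathrm{LP}(A_\omega)$ contains an initial condition for which suitable $C^1$ delays, with $0\le\tau_j\le h$ and $|\dot\tau_j|\le h$, make the trajectory of (4) satisfy
$$\tfrac13\le\|z(t)-z^\star\|\le\tfrac23\qquad\text{for all large }t.$$

*Proof.* We construct a cycle that starts and ends in
$$\mathcal K:=\{(p,q):p=rp^\circ,\ r>0,\ |q|\le\omega r/8\}.$$
We first ignore the dual projection. By homogeneity, we may then take $r=1$.

*Pumping phase.* Apply Lemma 3 repeatedly until $|q|>\omega/4$. The pieces (12) join in a $C^1$ manner, with each other and with the zero delay. Each period multiplies $Q\in[\omega^2,\omega]$ by at least $1+\alpha/2$, so $O(h^{-1}\log(1/\omega))$ periods suffice. Meanwhile $p$ moves by $O(h^{-1}\omega\log(1/\omega))$. This is at most $1/20$ for large $C_0$, so the lemma remains applicable.

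In each period, $|p|$ gains at least a quarter of what $|q|$ gains. The phase therefore ends with
$$|p|\ge1+\omega/32,\qquad|q|\le\omega/3.$$

*Free phase.* Set both delays to zero. Then
$$\dot p=\mathrm i\omega p-\rho\omega\frac{(u_1)_++(u_2)_+}{\sqrt2},\qquad\dot q=\mathrm iq-\rho\frac{(u_1)_+-(u_2)_+}{\sqrt2}.$$
The last fraction vanishes or has the sign of $\operatorname{Re}q$, so $|q|$ does not increase. Consequently $|\dot p/p-\mathrm i\omega|\le2\rho\omega^2$ while $|p|\ge1/3$. The argument of $p$ thus reaches $3\pi/4+2\pi$ within time $7/\omega$, and $\log|p|$ changes by at most $14\rho\omega$. We end the cycle there. For small $c_0$,
$$|p|\ge(1+\omega/32)e^{-14\rho\omega}\ge1+\omega/64.$$

On the way, $\operatorname{Re}p\ge1/2$ on an interval of length at least $1/\omega$. Both constraints are violated on this interval, and $\dot q=\mathrm iq-\rho\operatorname{Re}q$. This multiplies $|q|$ by at most $2e^{-\rho/(2\omega)}\le1/4$. The cycle therefore ends in $\mathcal K$.

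*Repetition.* A cycle without pumping also returns to $\mathcal K$, and by (3) it does not increase $\|y\|$. During either type of cycle, $0.9r\le\|y\|\le1.2r$. Start with arbitrarily small $r$, and pump exactly in those cycles that begin with $r<1/2$. Then $\|y\|\le0.6$ at all times, so the projection is indeed inactive. After finitely many cycles $r\ge1/2$, and from then on $\|y\|\ge0.4$. ∎

**Corollary 1.** For all $\rho,h,\delta>0$ there is an invertible $A\in\mathbb R^{2\times2}$ with $\|A\|\le\delta$ for which the conclusion of Theorem 4 holds with $0\le\tau_j\le h$ and $|\dot\tau_j|\le\delta$.

*Proof.* Decrease $h$ so that $h\le\rho$. Apply Theorem 4 to $(A_\omega,\lambda\rho,\lambda h)$, choosing first $\lambda$ and then $\omega$ small. By Remark 2, we can take $A=\lambda A_\omega$. ∎

In contrast, the margin in Proposition 1(ii) does not depend on conditioning. The following converse to Theorem 4 is proved in Appendix C.

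**Proposition 3.** There is an absolute constant $c>0$ such that the solution of $\mathrm{LP}(A)$ is locally asymptotically stable for (4), under all delays in $[0,h]$, whenever
$$\rho\|A\|\le1\qquad\text{and}\qquad h\le\frac{c\,\rho}{m\,\kappa(A)}.$$

For $A_\omega$ with $\rho=c_0$ and large $\kappa=1/\omega$, the largest tolerable delay thus lies between constant multiples of $1/\kappa$ and $(\log\kappa)/\kappa$.

## 7. Illustrative Example

The scalar example of Hauswirth et al. (2020) is $\mathrm{LP}(1)$. Here $\Omega$ is the unit disc and $E(\xi)=\frac{\gamma-2}8\|\xi\|^2$. For small steps, the sampled flow converges if $\gamma>2$ and can oscillate forever if $\gamma<2$. This is the expected factor of two.

A designer who applies a safety factor of five would choose $\rho=10h$. By Theorem 3, this suffices for small steps on every solvable linear program with at most four dualized constraints. It fails for all small $h$ on the matrix of Proposition 2 with $m=31$, whose condition number is only $15$. On that same problem, the classical augmentation is locally stable for small steps with any fixed ratio $\rho/h>1$.

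## 8. Conclusion

The convergence theorem for unilateral augmentation does not extend to sampled or delayed flows with a margin that depends only on $\rho$ and the size of the coefficients. For small steps, the worst-case price of sampling is linear in the number of constraints. Under time-varying delays, conditioning matters even with two constraints.

Three gaps remain. The best asymptotic constant in front of $m$ lies between $1/3$ and $2$. Our delay bounds differ by a logarithm. Finally, $h_0$ in Theorem 3 depends on the error bound, and we do not know whether this dependence, or Assumption 2 itself, can be removed.

## Appendix A. Proof of Proposition 1

(i) The mode with singular value $\sigma$ has characteristic polynomial
$$\chi(\lambda)=(\lambda-1)^2+h\rho\sigma^2(\lambda-1)+h^2\sigma^2.$$
The assumptions give $|\chi(0)|<1$ and $\chi(\pm1)>0$. Both roots therefore lie in the open unit disc.

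(ii) We use a small-gain argument in the spirit of Kao and Lincoln (2004). Let $e:=\hat u-u$. In each mode, the transfer function from $e$ to $\dot u$ is
$$-\frac{\sigma^2s(1+\rho s)}{s^2+\rho\sigma^2s+\sigma^2}.$$
Its direct term has modulus $\rho\sigma^2\le1/\rho$. Its two poles have real part $-\rho\sigma^2/2$ and residues of modulus at most $\sigma^2/\sqrt3$. Its $L^1$ gain is therefore less than $4/\rho$.

Moreover, $\int_0^t|e_j|\le h\int_0^t|\dot u_j|$. The two changes of basis each cost at most $\sqrt2$ in the 1-norm, so the loop gain is below $8h/\rho<1$. Thus $\int_0^\infty\|e\|\le C\|y(0)\|$. The undelayed linear system is Hurwitz, and the claim follows. ∎

## Appendix B. Proof of Lemma 1

Constants depend only on $A,\gamma,R,S$, and sums run over $kh^2\le S$.

*Bounded variation.* The correction $\pi_k:=y_{k+1}-\tilde y_{k+1}$ is non-negative and is supported on coordinates where $\nu_{k+1}$ equals $-1$. With (5), this gives
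$$\|y_{k+1}\|^2+2\|\pi_k\|_1\le\|\tilde y_{k+1}\|^2\le(1+Ch^2)\|y_k\|^2.$$
Hence $\|y_k\|\le C$ and $\sum\|\pi_k\|\le C$. Put $\zeta_k:=e^{-khJ}y_k$, $\xi_k:=\xi(kh^2)$ and $e_k:=\zeta_k-\xi_k$. Since $\|\zeta_{k+1}-\zeta_k\|\le Ch^2+\|\pi_k\|$, these three sequences have total variation at most $C$.

*Averaging over blocks.* Let $H_t(\xi):=e^{-tJ}\nabla\Phi(e^{tJ}\xi)$. Given $\delta>0$, choose $T\ge1$ such that, on every interval of length at least $T$:

* the matrices $e^{tJ}$ are $\delta$-dense in $\mathcal G$;
* the average of $H_t$ is within $\delta$ of $\nabla E$ on $\Omega$.

Split the indices into blocks of length $\lceil T/h\rceil$. Consider a full block, and let $V$ be the sum of the variations of $\zeta$ and $\xi$ on it. For $j,k$ in the block, $\nu_{\zeta_k}(jh)\ge-(1+V)\mathbf 1$. By density, $\zeta_k/(1+V+C(\delta+h))\in\Omega$. Thus $\operatorname{dist}(\zeta_k,\Omega)\le C(V+\delta+h)$.

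Summing over the blocks, and bounding an incomplete block trivially, gives
$$h^2\sum_k\operatorname{dist}(\zeta_k,\Omega)\le C(\delta+Th). \tag{14}$$
Freezing $e_k$ and $\xi_k$ on each block gives in the same way, for every $k$,
$$\Big|h^2\sum_{j<k}\langle e_j,\nabla E(\xi_j)-H_{jh}(\xi_j)\rangle\Big|\le C(\delta+Th). \tag{15}$$

*Comparison.* Since $e^{(k+1)hJ}\xi_{k+1}\in\mathcal C$ and projections are non-expansive, (5) yields
$$\|e_{k+1}\|\le\|e_k-h^2H_{kh}(\zeta_k)-(\xi_{k+1}-\xi_k)\|+Ch^3.$$
Write $\dot\xi=-\nabla E(\xi)-\eta$ with $\eta\in N_\xi\Omega$ and $\|\eta\|\le C$. On $[kh^2,(k+1)h^2]$ we have $\langle\eta,e_k\rangle\le C\operatorname{dist}(\zeta_k,\Omega)+Ch^2$. Squaring the previous display and using the Lipschitz continuity of $H_t$, we get
$$\|e_{k+1}\|^2\le(1+Ch^2)\|e_k\|^2+2h^2\langle e_k,\nabla E(\xi_k)-H_{kh}(\xi_k)\rangle+Ch^2\operatorname{dist}(\zeta_k,\Omega)+Ch^3.$$
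Summation, (14), (15) and Gronwall's inequality give $\|e_k\|^2\le C(\|e_0\|^2+\delta+Th)$. Choosing first $\delta$ and then $h$ small proves (i). Part (ii) follows from (14) and the invariance of $\Omega$. ∎

## Appendix C. Proof of Proposition 3

By Remark 2, assume $\|A\|=1$ and $\rho\le1$. Consider (4) without projection and write it as $\dot y=F(y)+e$. Then $\|e(t)\|\le2\int_{t-h}^t\|\dot y\|$, with $\dot y=0$ for negative times. Put $b:=\|F(y)\|$ and $W:=\int_0^tb^2$. We have
$$\|u\|\le b,\qquad\|Jy\|\le2b,\qquad\|y\|\le2\kappa b,\qquad\int_0^t\|e\|^2\le16h^2W,$$
where the last bound holds for $h\le1/4$. Below, $\lesssim$ hides an absolute factor and an additive term $C(A,\rho)\|y(0)\|^2$. All integrals are over $[0,t]$.

Since $-F$ is monotone and 2-Lipschitz, almost everywhere
$$b\dot b=\big\langle\dot y-e,\tfrac d{dt}F(y)\big\rangle\le2\|e\|(b+\|e\|).$$
It follows that
$$b(t)^2+\int b|\dot b|\lesssim hW. \tag{16}$$
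The identity $\frac d{dt}\frac12\|y\|^2=-\rho\|u_+\|^2+\langle y,e\rangle$ gives
$$\rho\int\|u_+\|^2\lesssim\kappa hW. \tag{17}$$
Next,
$$\tfrac d{dt}\langle\nu,u\rangle\le\tfrac32\|u\|^2-\tfrac12\|A^T\nu\|^2+2b\|e\|,\qquad b^2\le2\|A^T\nu\|^2+3\|u\|^2.$$
Integrating, and using $|\langle\nu,u\rangle|\le2\kappa b^2$ with (16), we find
$$W\lesssim\int\|u\|^2+\kappa hW. \tag{18}$$
Finally, $\|u\|^2\le b\|u\|_1\le2\sqrt m\,b\|u_+\|-b\,\mathbf 1^Tu$, and $u$ equals $\dot\nu$ minus the dual part of $e$. Integration by parts and (16) give
$$\int\|u\|^2\lesssim\sqrt m\int b\|u_+\|+\sqrt m\,\kappa hW. \tag{19}$$

Combining (17)–(19) with Young's inequality yields $W\lesssim(m\kappa h/\rho)W$. If $m\kappa h/\rho$ is below an absolute constant, then $W\le C(A,\rho)\|y(0)\|^2$ for all $t$. By (16), $\|y(t)\|$ is bounded by a constant multiple of $\|y(0)\|$, so the projection is inactive for small initial conditions. Both $y$ and $\dot y$ are square integrable, and therefore $y(t)\to0$. ∎
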